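# A Short Proof of the Limit Theorem for the Multi-level Lasso

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained derivation of the asymptotic distribution of the Multi-level Lasso estimator of Lozano and Świrszcz. The objective is compared at two points: the estimator, and the minimizer of a convex limit problem. A scalar inequality disposes of the infinite slope of the penalty, and the comparison then bounds the distance between the two points. No preliminary consistency, rate or selection result is needed, and neither is an argmin theorem. The published statement cannot be taken literally, because it has two normalization slips and omits the effect of features that are irrelevant to all tasks. We prove the corrected statement, show by example that the corrections are forced, and identify the limit in a boundary regime where the original formula fails.

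## 1. Introduction

We study the large-sample behavior of variable selection in multi-task regression. The Multi-level Lasso (Lozano & Świrszcz, 2012) writes each regression coefficient as a shared factor times a task-specific factor, and puts an $l_1$ penalty on both. A feature can then be dropped from all the tasks or from only some of them. The main theorem of that paper gives the limit law of the estimator at the $\sqrt n$ scale. The difficulty is that the induced penalty is not convex, and has infinite slope at every *null feature*, that is, every feature whose true coefficients vanish in all tasks.

Lozano and Świrszcz refer for the proof to Theorem 4 of (Rocha et al., 2009), which combines a convexity lemma, uniform convergence on compact sets, a boundedness argument and convergence of minimizers. Its assumption P3 requires a continuous directional derivative of the penalty, and this fails as soon as there is a null feature.

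The closest work that covers null features concerns bridge penalties. For one task the limit laws go back to (Knight & Fu, 2000), with refinements in (Radchenko, 2008). For several tasks the penalty is a group bridge, and the limit in case (a) of our Theorem 1 is the one found in (Huang et al., 2009); see (Kim et al., 2026) for a recent adaptation. The same penalty arises from the hierarchical lasso of (Zhou & Zhu, 2010). These derivations of limit laws proceed in stages. They localize the estimator, show in the group case that the null groups are estimated as exactly zero, prove convergence of a rescaled objective, and pass to its minimizer by an argmin theorem. Several of these papers also treat general losses or growing dimension, which we do not consider.

Our contribution is a proof in which one inequality, (8) below, replaces these stages. We expand the objective with an error bound valid on the whole space, so there is nothing to localize. We then observe that a large multiple of $\sqrt x$ dominates a linear term up to a small multiple of $x^2$, so the null features need not be eliminated first. The only probabilistic limits taken are those of a fixed number of vectors and matrices.

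Several ingredients are borrowed. Comparing an estimator directly with the minimizer of a simpler random function, so as to skip consistency, is the method of (Hjort & Pollard, 1993), where the objective must be convex. Bounding the displacement of a minimizer through quadratic growth is standard in optimization (Bonnans & Shapiro, 2000). Part of the curvature of the loss is used to offset a nonconvex penalty in (Loh & Wainwright, 2015), for penalties of finite slope.

## 2. Problem Formulation

### 2.1. The Objective

The numbers $K$ of tasks and $p$ of features are fixed. Task $k$ has design $X^{(k)}\in\mathbf R^{n_k\times p}$ and response $Y^{(k)}\in\mathbf R^{n_k}$, and $n=\sum_k n_k$. For $\beta\in\mathbf R^{pK}$, write $\beta^{(k)}\in\mathbf R^p$ for the coefficients of task $k$ and $\beta_i\in\mathbf R^K$ for those of feature $i$. An unmarked norm is the Euclidean norm or the associated operator norm. Let

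$$L(\beta)=\frac12\sum_{k=1}^K\|Y^{(k)}-X^{(k)}\beta^{(k)}\|^2 .$$

Given $\lambda_{1,n},\lambda_{2,n}>0$, the Multi-level Lasso solves

$$\min_{\theta_i\ge0,\ \gamma_i\in\mathbf R^K}\ L(\beta)+\lambda_{1,n}\sum_{i=1}^p\theta_i+\lambda_{2,n}\sum_{i=1}^p\|\gamma_i\|_1,\qquad\text{where }\beta_i=\theta_i\gamma_i. \tag{1}$$

We denote by $\hat\beta_n$ the coefficient vector of any measurable choice of global minimizer.

### 2.2. The Sampling Assumption

Let $\bar\beta$ minimize the risk $\mathbf EL(\beta)$, and put $\epsilon^{(k)}=Y^{(k)}-X^{(k)}\bar\beta^{(k)}$. The normalized Hessian and score are

$$H_n=\frac1n\,\mathrm{diag}\big(X^{(k)T}X^{(k)}\big)_{k\le K},\qquad W_n=-\frac1{\sqrt n}\big(X^{(k)T}\epsilon^{(k)}\big)_{k\le K}.$$

Let $H=\lim\mathbf EH_n$ and $J=\lim\mathbf EW_nW_n^T$. These are the matrices of (Lozano & Świrszcz, 2012), taken per observation. We assume throughout that

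$$H_n\xrightarrow{p}H\succ0,\qquad W_n\xrightarrow{d}W\sim\mathcal N(0,J). \tag{A}$$

In the i.i.d. setting of (Rocha et al., 2009), on which the original theorem relies, $H\succ0$ and finiteness of $J$ are assumed, and the two convergences are the law of large numbers and the central limit theorem. The same holds for independent i.i.d. samples from the $K$ tasks, with each $n_k/n$ tending to a positive limit.

## 3. Theoretical Guarantees

We first eliminate the two factors. This reduction is known (Huang et al., 2009; Zhou & Zhu, 2010; Lozano & Świrszcz, 2012), and we include its proof.

**Proposition 1** *The coefficient vectors of the solutions of (1) are the minimizers of*

$$Q_n(\beta)=L(\beta)+\mu_nT(\beta),\qquad T(\beta)=\sum_{i=1}^p\sqrt{\|\beta_i\|_1},\qquad \mu_n=2\sqrt{\lambda_{1,n}\lambda_{2,n}}. \tag{2}$$

*Proof.* If $\beta_i=\theta_i\gamma_i$, then $\lambda_{1,n}\theta_i+\lambda_{2,n}\|\gamma_i\|_1\ge\mu_n\sqrt{\|\beta_i\|_1}$ by the arithmetic-geometric mean inequality. Equality is attained at $\theta_i=(\lambda_{2,n}\|\beta_i\|_1/\lambda_{1,n})^{1/2}$, taking $\gamma_i=0$ if $\beta_i=0$. ∎

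Minimizers exist because $Q_n$ is continuous and tends to infinity with $\|\beta\|$.

Let $\mathcal I=\{i:\bar\beta_i\ne0\}$. Split $T=T_1+T_0$, where $T_1$ sums over $\mathcal I$ and $T_0$ over the null features. Define

$$G(u)=\sum_{i\in\mathcal I}\frac{D_i(u)}{2\sqrt{\|\bar\beta_i\|_1}},\qquad D_i(u)=\sum_{k:\,\bar\beta_i^{(k)}\ne0}\mathrm{sign}(\bar\beta_i^{(k)})\,u_i^{(k)}+\sum_{k:\,\bar\beta_i^{(k)}=0}|u_i^{(k)}|. \tag{3}$$

The function $G$ is convex and positively homogeneous, and does not depend on the null features. Finally, put

$$\hat u_n=\sqrt n(\hat\beta_n-\bar\beta),\qquad \kappa_n=\mu_nn^{-1/4}.$$

The following is Theorem 1 of (Lozano & Świrszcz, 2012), with the corrections explained in Section 4.1.

**Theorem 1** *Suppose that $\mu_n/\sqrt n\to\lambda\in[0,\infty)$, and let*

$$V(w,u)=\tfrac12u^THu+w^Tu+\lambda G(u).$$

*(a) If $\kappa_n\to\infty$, which is automatic when $\lambda>0$, let $S=\{u:u_i=0\text{ for all }i\notin\mathcal I\}$.*

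*(b) If $\kappa_n\to0$, or if there is no null feature, let $S=\mathbf R^{pK}$.*

*In either case $V(w,\cdot)$ has a unique minimizer $U(w)$ on $S$, and*

$$\hat u_n-U(W_n)\xrightarrow{p}0,\qquad \hat u_n\xrightarrow{d}U(W).$$

*In particular, suppose that $\mu_n\to0$, or merely $\kappa_n\to0$. If the errors are independent of each other and of the design, with mean zero and variance $(\sigma^{(k)})^2$ in task $k$, then*

$$\hat u_n\xrightarrow{d}-H^{-1}W\sim\mathcal N(0,\Sigma^2H^{-1}),\qquad\Sigma=\mathrm{diag}(\sigma^{(1)}I_p,\dots,\sigma^{(K)}I_p).$$

*Proof.* **A global expansion.** There is a constant $C$ such that

$$|T_1(\bar\beta+h)-T_1(\bar\beta)-G(h)|\le C\|h\|^2\qquad\text{for all }h\in\mathbf R^{pK}.$$

Indeed, for $h$ in a small ball around $0$ we have $\|\bar\beta_i+h_i\|_1=\|\bar\beta_i\|_1+D_i(h)$, and the bound is Taylor's formula for the square root at $\|\bar\beta_i\|_1>0$. Outside that ball it holds because the left side grows at most linearly.

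By Proposition 1, $\hat u_n$ minimizes $F_n(u)=Q_n(\bar\beta+u/\sqrt n)-Q_n(\bar\beta)$, and

$$F_n(u)=\tfrac12u^TH_nu+W_n^Tu+\mu_n\big[T_1(\bar\beta+u/\sqrt n)-T_1(\bar\beta)\big]+\kappa_nT_0(u). \tag{4}$$

Consequently

$$|F_n(u)-V(W_n,u)-\kappa_nT_0(u)|\le\delta_n(1+\|u\|^2)\qquad\text{for all }u, \tag{5}$$

where $\delta_n$ is a constant multiple of $\|H_n-H\|+|\mu_n/\sqrt n-\lambda|+\mu_n/n$. Thus $\delta_n\xrightarrow{p}0$.

**The limit problem.** Let $c>0$ be the smallest eigenvalue of $H$. Since $V(w,\cdot)$ is strongly convex, $U=U(w)$ exists and is unique. Put $g=HU+w$, and write any $u$ as $v+u^\perp$ with $v\in S$ and $u^\perp\perp S$. As $G(u)=G(v)$,

$$V(w,u)-V(w,U)=\tfrac12(u-U)^TH(u-U)+g^Tu^\perp+B,$$

where $B=g^T(v-U)+\lambda G(v)-\lambda G(U)$. Optimality of $U$ and convexity of $G$ give $0\le V(w,U+t(v-U))-V(w,U)\le tB+O(t^2)$ as $t\downarrow0$, so $B\ge0$. Hence

$$V(w,u)-V(w,U)\ge\tfrac c2\|u-U\|^2-\|g\|\,\|u^\perp\|. \tag{6}$$

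Take $u=U(w')$ and add the same inequality with $w$ and $w'$ exchanged. This gives $c\|U(w')-U(w)\|^2\le(w-w')^T(U(w')-U(w))$, so $U$ is Lipschitz. Therefore $u_n^*:=U(W_n)\xrightarrow{d}U(W)$.

**The comparison.** Put

$$d=\|\hat u_n-u_n^*\|,\qquad x=\|\hat u_n^\perp\|\le d,\qquad a=\|Hu_n^*+W_n\|.$$

In case (a), $T_0(u_n^*)=0$, and $T_0(\hat u_n)\ge\sqrt x$ by subadditivity of the square root. So (5) and (6) give

$$0\ge F_n(\hat u_n)-F_n(u_n^*)\ge\tfrac c2d^2-ax+\kappa_n\sqrt x-\delta_n\big(2+\|\hat u_n\|^2+\|u_n^*\|^2\big).$$

Now

$$ax\le\kappa_n\sqrt x+\frac{a^3}{\kappa_n^2}\,x^2, \tag{7}$$

because the first term on the right is at least $ax$ when $a\sqrt x\le\kappa_n$, and the second is at least $ax$ otherwise. Using also $x\le d$ and $\|\hat u_n\|^2\le2d^2+2\|u_n^*\|^2$, we obtain

$$\boxed{\ \Big(\frac c2-2\delta_n-\frac{a^3}{\kappa_n^2}\Big)\,d^2\le\delta_n\big(2+3\|u_n^*\|^2\big).\ } \tag{8}$$

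In case (b), $x=0$, and $\kappa_nT_0(u)\le o(1)(1+\|u\|^2)$ can be absorbed into the error in (5). The same comparison then gives (8) without the term $a^3/\kappa_n^2$.

Both $u_n^*$ and $a$ are bounded in probability. So in either case the coefficient of $d^2$ tends in probability to $c/2$, and the right side tends to $0$. Hence $d\xrightarrow{p}0$, and $\hat u_n\xrightarrow{d}U(W)$ by Slutsky's lemma.

For the last assertion, $\kappa_n\to0$ gives $\lambda=0$ and $S=\mathbf R^{pK}$, so $U(w)=-H^{-1}w$. The assumption on the errors gives $\mathbf EW_nW_n^T=\Sigma^2\mathbf EH_n$, so $J=\Sigma^2H$. Since $\Sigma$ commutes with the block diagonal matrix $H$, the limiting covariance is $H^{-1}JH^{-1}=\Sigma^2H^{-1}$. ∎

The proof uses nothing about $\hat\beta_n$ except $F_n(\hat u_n)\le F_n(u_n^*)$, and an additional $o_p(1)$ in that inequality is harmless. It therefore also covers any estimator that minimizes $Q_n$ to within $o_p(1)$. The theorem cannot hold for every local minimizer: since $T(\beta)\ge\|\beta\|^{1/2}$, the origin is always one.

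Exact removal of the null features, a prerequisite in the staged proofs, is here a consequence. In case (a), comparing $\hat u_n$ with $v=\hat u_n-\hat u_n^\perp$ in (4) gives $\kappa_n\sqrt x\le\|H_nv+W_n\|\,x$. Since $\|H_nv+W_n\|\sqrt x\xrightarrow{p}0$ and $\kappa_n\to\infty$, this forces $x=0$ with probability tending to one.

## 4. Relationship with the Original Statement

Nothing in this section is used in the proof of Theorem 1.

### 4.1. Orthonormal Design Case

The printed theorem sets $\lambda_n=\mu_n/n$ and assumes $\lambda_n/\sqrt n\to\lambda$. It asserts convergence to the unconstrained minimizer of $u^THu+W^Tu+\lambda G_{\bar\beta}(u)$, and to $-H^{-1}W$ when $\lambda_n\to0$. There $G_{\bar\beta}$ is defined as the directional derivative of $T$ at $\bar\beta$, and is then evaluated as (3).

Theorem 1 differs from this in three ways. To see that each change is needed, take $p=K=1$, a design with $X^TX=n$, and independent standard normal errors. Then $H_n=1$ and $W_n\sim\mathcal N(0,1)$.

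**The scale of the weight:** Let $\bar\beta=1$ and $\mu_n=n^{3/4}$, so that $\mu_n/n\to0$. If $\hat u_n$ were bounded in probability, then $\hat\beta_n\xrightarrow{p}1$, and the stationarity equation

$$\hat u_n+W_n+\tfrac12n^{1/4}\hat\beta_n^{-1/2}=0$$

would give a contradiction. The conditions on $\lambda_n$ must therefore be read as conditions on $\mu_n$.

**The factor one half:** At $\lambda=0$ the printed criterion is minimized at $-\frac12H^{-1}W$. This conflicts with the printed conclusion $-H^{-1}W$, which is the correct one.

**Null features:** Let $\bar\beta=0$, so that $F_n(u)=\frac12u^2+W_nu+\kappa_n\sqrt{|u|}$. Since $\min_{x>0}(x/2+\kappa_nx^{-1/2})=\frac32\kappa_n^{2/3}$,

$$\mathbf P(\hat u_n=0)=\mathbf P\big(|W|\le\tfrac32\kappa_n^{2/3}\big). \tag{9}$$

For $\mu_n=\sqrt n$ this tends to one, whereas unconstrained minimization with (3) predicts a nondegenerate normal limit. The reason is that the one-sided directional derivative of $T$ equals (3) only when $u$ vanishes on the null features, and is $+\infty$ otherwise. With that value of $G_{\bar\beta}$ and the two normalizations above, the original claim for $\lambda>0$ is exactly the conclusion of case (a).

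For $\lambda=0$ the original criterion then contains the product $0\cdot\infty$. Reading it as $\infty$ gives the limit in case (a), and reading it as $0$ gives the limit in case (b). By (9), neither reading is valid without a condition on $\kappa_n$. Both fail for $\mu_n=n^{1/4}$: the law of $\hat u_n$ is then the same for all $n$, and has an atom at zero of mass strictly between $0$ and $1$.

### 4.2. Extension to the Boundary Regime

Up to passing to subsequences, the only regime left is $\kappa_n\to\kappa\in(0,\infty)$. The limit problem is then nonconvex and lies outside the original formula, but it too follows from (5). For one task this limit appears in (Knight & Fu, 2000). General results on almost sure uniqueness of minimizers are in (Cox, 2020); we use instead the classical identification of a minimizer with the gradient of the optimal value.

**Proposition 2** *Suppose that $\kappa_n\to\kappa\in(0,\infty)$ and that $J$ is nonsingular. Let $\Psi(w,u)=\frac12u^THu+w^Tu+\kappa T_0(u)$. Then $\Psi(W,\cdot)$ almost surely has a unique minimizer, and $\hat u_n$ converges to it in distribution.*

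*Proof.* Here $\lambda=0$, and (5) gives $|F_n(u)-\Psi(W_n,u)|\le\delta_n(1+\|u\|^2)$ for a new $\delta_n\xrightarrow{p}0$. From $F_n(\hat u_n)\le F_n(0)=0$ we get

$$(c/2-\delta_n)\|\hat u_n\|^2\le\|W_n\|\|\hat u_n\|+\delta_n,$$

so $\hat u_n$ is bounded in probability. Likewise, every minimizer of $\Psi(w,\cdot)$ has norm at most $2\|w\|/c$. Writing $m(w)=\min_u\Psi(w,u)$, it follows that

$$0\le\eta_n:=\Psi(W_n,\hat u_n)-m(W_n)\le\delta_n\big(2+\|\hat u_n\|^2+4\|W_n\|^2/c^2\big)\xrightarrow{p}0.$$

The function $m$ is finite, and it is concave as a minimum of affine functions. A finite concave function on a Euclidean space is continuous and almost everywhere differentiable (Rockafellar, 1970, Theorems 10.1 and 25.5). As $W$ has a density, $\nabla m(W)$ exists almost surely.

Let $\Delta_t(w)$ be the vector with entries $(m(w+te_j)-m(w))/t$, where the $e_j$ are the coordinate vectors. If $\Psi(w,u)=m(w)+\eta$, then $m(w+h)\le m(w)+\eta+h^Tu$ for all $h$. Taking $h=\pm te_j$ with $t>0$ gives, coordinatewise,

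$$\Delta_t(w)-\eta/t\le u\le\Delta_{-t}(w)+\eta/t. \tag{10}$$

With $\eta=0$ and $t\downarrow0$, this shows that $\nabla m(W)$ is almost surely the only minimizer of $\Psi(W,\cdot)$. With $(w,u,\eta)=(W_n,\hat u_n,\eta_n)$, the portmanteau theorem gives, for every vector $y$,

$$\mathbf P(\Delta_{-t}(W)<y)\le\liminf_n\mathbf P(\hat u_n\le y)\le\limsup_n\mathbf P(\hat u_n\le y)\le\mathbf P(\Delta_t(W)\le y).$$

As $t\downarrow0$, both outer terms tend to $\mathbf P(\nabla m(W)\le y)$ at each continuity point $y$ of this distribution function. ∎

## References

Bonnans, J. F. and Shapiro, A. *Perturbation Analysis of Optimization Problems*. Springer, 2000.

Cox, G. Almost sure uniqueness of a global minimum without convexity. *Ann. Statist.*, 48, 2020. arXiv:1803.02415.

Hjort, N. L. and Pollard, D. Asymptotics for minimisers of convex processes. Technical report, 1993. arXiv:1107.3806.

Huang, J., Ma, S., Xie, H., and Zhang, C.-H. A group bridge approach for variable selection. *Biometrika*, 96(2):339–355, 2009.

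Kim, S., Xiao, L., An, X., and Lu, W. Multivariate multinomial logit model with ANOVA decomposition for correlated categorical outcomes. arXiv:2608.01685, 2026.

Knight, K. and Fu, W. Asymptotics for lasso-type estimators. *Ann. Statist.*, 28(5):1356–1378, 2000.

Loh, P.-L. and Wainwright, M. J. Regularized M-estimators with nonconvexity: Statistical and algorithmic theory for local optima. *Journal of Machine Learning Research*, 16, 2015. arXiv:1305.2436.

Lozano, A. C. and Świrszcz, G. Multi-level Lasso for sparse multi-task regression. In *Proceedings of the 29th International Conference on Machine Learning*, 2012.

Radchenko, P. Mixed-rates asymptotics. *Ann. Statist.*, 36(1):287–309, 2008.

Rocha, G. V., Wang, X., and Yu, B. Asymptotic distribution and sparsistency for $l_1$-penalized parametric M-estimators, with applications to linear SVM and logistic regression. arXiv:0908.1940, 2009.

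Rockafellar, R. T. *Convex Analysis*. Princeton University Press, 1970.

Zhou, N. and Zhu, J. Group variable selection via a hierarchical lasso and its oracle property. arXiv:1006.2871, 2010.
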